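\documentclass[singlecolumn,aps,nofootinbib,tightenlines,10pt]{revtex4}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Fl}{F_{\mathrm{loc}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Fidelity of Recovery with Two Local Maps Can Be Superactivated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berta and Tomamichel [IEEE Trans.~Inf.~Theory 62(4):1758, 2016] proved that the fidelity of recovery (FoR), which involves a single recovery map, is multiplicative. We determine what is left of their theorem when two parties each apply a local map, without communication or additional shared resources. For general pairs of source and target states we show that every supermultiplicative function of boundedly many copies occurs up to an arbitrarily small error, already for classical states. When the source is a marginal of the target we find superactivation: for every $n\geq2$ and $0<\eps\leq\frac12$ there is a classical state for which fewer than $n$ copies have FoR at most $\eps$, whereas $n$ copies have FoR at least $1-\eps$. For fixed $n$, the least local dimension $d$ that permits this satisfies $\log d=\Theta(\eps^{-1/2}\log(1/\eps))$. The lower bound follows from a weak multiplicativity theorem for all two-party quantum states: a single-copy FoR of $e^{-s}$ forces an exponential decay at rate $\Omega(s^2/\log^2d)$. This rate is optimal up to a constant factor whenever $\log d\geq20(s+5)$.
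\end{abstract}

\maketitle

\section{Introduction}

For a tripartite quantum state $\rho_{ABC}$, the fidelity of recovery (FoR) of Seshadreesan and Wilde~\cite{sw} is
\begin{align}
F(A;B|C)_\rho:=\max_{\Gamma_{C\to AC}}F\big(\rho_{ABC},\Gamma_{C\to AC}(\rho_{BC})\big)\,,
\end{align}
where $\Gamma$ ranges over quantum channels and $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2$. It owes much of its importance to the Fawzi-Renner bound $I(A\!:\!B|C)_\rho\geq-\log F(A;B|C)_\rho$ on the conditional mutual information~\cite{fr}. Berta and Tomamichel~\cite{bt} replaced the marginal $\rho_{BC}$ by an arbitrary source state, and proved by semi-definite programming duality that this generalized FoR is multiplicative. In particular,
\begin{align}\label{eq:bt}
F(A^n;B^n|C^n)_{\rho^{\otimes n}}=F(A;B|C)_\rho^{\,n}\,.
\end{align}
Nothing is gained by recovering several copies together, and this allowed them to deduce the Fawzi-Renner bound from the many-copy argument of Brand\~ao {\it et al.}~\cite{bhos}.

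Among the directions for further work listed in~\cite{bt} are other divergences, for which we refer to~\cite{ff,brt}, and the multiparty setting of Wilde~\cite{wilde14}. The latter is our subject. Two parties hold the systems $A_1C_1$ and $A_2C_2$ of a state $\rho$. Party $i$ loses $A_i$ and tries to restore it by acting on $C_i$. For bipartite states $\rho$ and $\sigma$ we define the generalized local FoR, and for $\rho=\rho_{A_1C_1A_2C_2}$ the local FoR, by
\begin{align}\label{eq:def}
\Fl(\rho\|\sigma):=\max_{\Gamma_1,\Gamma_2}F\big(\rho,(\Gamma_1\otimes\Gamma_2)(\sigma)\big)\quad\text{and}\quad\Fl(\rho):=\Fl(\rho\|\rho_{C_1C_2})\,.
\end{align}
The parties do not communicate and share nothing except the source.\footnote{A different multipartite FoR is proposed in~\cite{sw}. We do not treat it here.} The local FoR obeys the analogue of the Fawzi-Renner bound~\cite{wilde15}, see Lemma~\ref{lem:wilde} below. Since the parties may treat independent systems separately, it is also supermultiplicative,
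\begin{align}\label{eq:super}
\Fl(\rho\otimes\rho'\|\sigma\otimes\sigma')\geq\Fl(\rho\|\sigma)\cdot\Fl(\rho'\|\sigma')\,.
\end{align}

Earlier work already implies that~\eqref{eq:super} can be strict: a lost maximally entangled state can be restored from the embezzling state of van Dam and Hayden~\cite{vdh}. Related effects are the failure of perfect parallel repetition for rank-one quantum games~\cite{cjpp}, and entanglement transformations with classical communication that are exactly possible for two copies but not for one~\cite{brs}. These results do not tell us which weaker forms of~\eqref{eq:bt} remain true. For classical states the question concerns the non-interactive simulation of joint distributions~\cite{wit,ka}, with as many samples produced as consumed.

We answer it in three steps, starting from a family of classical correlations with many independent monotones (Section~\ref{sec:mono}). First, we show that on any bounded number of tensor factors the generalized local FoR can approximate every function that is compatible with~\eqref{eq:super} (Section~\ref{sec:univ}). Second, we consider the local FoR itself. For every $n\geq2$ and $0<\eps\leq\frac12$ we construct a classical state with
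\begin{align}\label{eq:intro-act}
\Fl(\rho^{\otimes j})\leq\eps\quad\text{for }1\leq j<n\,,\quad\text{but}\quad\Fl(\rho^{\otimes n})\geq1-\eps
\end{align}
(Section~\ref{sec:act}). Third, we prove that every quantum state whose local dimensions $d_{A_iC_i}$ are at most $d$ satisfies
\begin{align}\label{eq:intro-weak}
\Fl(\rho^{\otimes n})\leq\exp\left(-c\,n\,\frac{\log^2\Fl(\rho)}{\log^2d}\right)
\end{align}
with a universal constant $c>0$ (Section~\ref{sec:weak}). This shows that, for fixed $n$, our states in~\eqref{eq:intro-act} have the least possible $\log d$ up to a constant factor. The exponent in~\eqref{eq:intro-weak} is itself optimal up to a constant factor, for all large enough $d$ and all single-copy fidelities between $d^{-1/21}$ and $1$.

\section{Monotones for Local Recovery}\label{sec:mono}

All systems are finite-dimensional, logarithms are natural, and $\N$ contains zero. For $u\in\N^r$ we write $|u|$ for the sum of the entries. Inequalities between vectors are entrywise, $e_k$ is a unit vector, and $\one$ is the all-ones vector. We extend the fidelity to positive semi-definite operators. Its square root is subadditive in each argument because $\tr\sqrt{X+Y}\leq\tr\sqrt X+\tr\sqrt Y$.

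A classical bipartite state is a distribution $\sigma(x,y)$, with marginals $\sigma_1$ and $\sigma_2$. If source and target are classical, then dephasing the outputs does not decrease the fidelity. The maximum in~\eqref{eq:def} can therefore be restricted to stochastic matrices, and $\sqrt{F(\rho,\omega)}=\sum_{x,y}\sqrt{\rho(x,y)\omega(x,y)}$.

Let $q$ be a power of two. For $k\geq1$ we denote by $G_k$ the uniform distribution on the pairs $x,y\in\mathbb F_q^{k+1}$ with
\begin{align}
x_0+y_0=x_1y_1+\dots+x_ky_k\,.
\end{align}
Thus one party holds a point and the other a hyperplane through it. For $u\in\N^r$ we set
\begin{align}
G^u:=\bigotimes_{k=1}^rG_k^{\otimes u_k}\quad\text{and}\quad\phi_j(u):=\sum_{k=1}^j\big(2(j-k)+1\big)u_k\,,\quad1\leq j\leq r\,.
\end{align}
The linear map $\phi=(\phi_1,\dots,\phi_r)$ has a triangular integer matrix with unit diagonal. It is thus a bijection of $\mathbb Z^r$, and $\phi(e_r)=e_r$. For large $q$, local channels cannot increase any of its components.

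\begin{lemma}\label{lem:mono}
Let $u,v\in\N^r$.
\begin{enumerate}
\item[(i)] Every distribution $\omega$ obtained from $G^u$ by local channels satisfies $\omega(x,y)\leq\omega_1(x)\omega_2(y)+q^{-1/2}$.
\item[(ii)] If $|u|\leq q^{1/(2r+1)}$ and $\phi_j(v)>\phi_j(u)$ for some $j$, then $\Fl(G^v\|G^u)\leq2q^{-1/(4r+6)}$.
\end{enumerate}
\end{lemma}

Part (i) is Witsenhausen's maximal correlation argument~\cite{wit}. For part (ii) we use that all singular values of a normalized joint distribution obey data processing, as in the work of Kang and Ulukus~\cite{ku}, and turn this into a bound on the fidelity.

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
For a distribution $\sigma$ let $\widehat\sigma$ be the matrix $\sigma(x,y)/\sqrt{\sigma_1(x)\sigma_2(y)}$, indexed by the supports of the marginals. If $\omega=(\Gamma_1\otimes\Gamma_2)(\sigma)$, then
\begin{align}\label{eq:contr}
\widehat\omega=S_1\widehat\sigma S_2^T\quad\text{with}\quad S_i(x',x):=\Gamma_i(x'|x)\sqrt{\sigma_i(x)/\omega_i(x')}\,.
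\end{align}
The Cauchy-Schwarz inequality gives $|(S_i\psi)(x')|^2\leq\sum_x\Gamma_i(x'|x)|\psi(x)|^2$, so $S_i$ is a contraction. It maps the vector $\sqrt{\sigma_i}$ to $\sqrt{\omega_i}$.

The support of $G_k$ is a regular bipartite graph of degree $q^k$. Two distinct vertices $x,x'$ have no common neighbor if they differ only in the coordinate $x_0$, and they have $q^{k-1}$ common neighbors otherwise. Hence,
\begin{align}
\widehat G_k\widehat G_k^T=\Pi+q^{-k}(1-\Pi')\,,
\end{align}
where $\Pi$ projects onto the constant functions and $\Pi'$ onto the functions that do not depend on $x_0$. The non-zero singular values of $\widehat G_k$ are therefore $1$, with constant singular vectors, and $q^{-k/2}$, with multiplicity less than $q^{k+1}$. Taking tensor products, we see that for $\sigma=G^u$ the matrix $\widehat\sigma-\sqrt{\sigma_1}\sqrt{\sigma_2}^{\,T}$ has operator norm at most $q^{-1/2}$. By~\eqref{eq:contr} so does $\widehat\omega-\sqrt{\omega_1}\sqrt{\omega_2}^{\,T}$, and (i) follows by looking at its entries.

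For (ii) we discard the factors $G_k$ with $k>j$ from the target and from the output, which does not decrease the fidelity. The remaining target $\rho$ is uniform on the edge set $E$ of a $D$-regular bipartite graph with $M$ vertices on each side, where
\begin{align}
M=q^{\sum_{k\leq j}(k+1)v_k}\quad\text{and}\quad D/M=q^{-\sum_{k\leq j}v_k}\,.
\end{align}
Let $\omega$ be the remaining output. We have $\sum_E\sqrt{\omega_1(x)\omega_2(y)}\leq\frac12\sum_E(\omega_1(x)+\omega_2(y))=D$. H\"older's inequality with exponents $4,2,4$ then yields
\begin{align}\label{eq:holder}
\sqrt{F(\rho,\omega)}=|E|^{-1/2}\sum_{(x,y)\in E}\widehat\omega(x,y)^{1/2}\big(\omega_1(x)\omega_2(y)\big)^{1/4}\leq|E|^{-1/4}\|\widehat\omega\|_2^{1/2}D^{1/2}=\|\widehat\omega\|_2^{1/2}(D/M)^{1/4}\,.
\end{align}
Now let $\theta:=2/(2j+1)$ and $p:=2+2\theta$, so that $1-k\theta=(2(j-k)+1)/(2j+1)$. Since $\widehat\omega$ has rank at most $M$, its Schatten norms satisfy $\|\widehat\omega\|_2^p\leq M^\theta\|\widehat\omega\|_p^p$. Together with~\eqref{eq:contr} and~\eqref{eq:holder} this gives
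\begin{align}
F(\rho,\omega)^p\leq(D/M)^{1+\theta}M^\theta\big\|\widehat{G^u}\big\|_p^p=q^{-\phi_j(v)/(2j+1)}\big\|\widehat{G^u}\big\|_p^p\,.
\end{align}
The number $1-k\theta$ is positive exactly for $k\leq j$, and its absolute value is at least $1/(2r+1)$. Thus,
\begin{align}
\big\|\widehat{G^u}\big\|_p^p\leq\prod_{k=1}^r\big(1+q^{1-k\theta}\big)^{u_k}\leq q^{\phi_j(u)/(2j+1)}\big(1+q^{-1/(2r+1)}\big)^{|u|}\leq e\,q^{\phi_j(u)/(2j+1)}\,.
\end{align}
We obtain $F(\rho,\omega)^p\leq e\,q^{-1/(2j+1)}$. The claim follows because $p(2j+1)=4j+6$ and $e^{1/p}\leq2$.
\end{proof}

Our classical examples are mixtures of the states $G^u$ in which both parties know which component they hold.

\begin{definition}
Let $P$ be a distribution on a finite set $\cA$ and let $u:\cA\to\N^r$. In the flagged state $[P,u]$ both parties receive the same flag $a\in\cA$, drawn from $P$, together with their halves of $G^{u(a)}$.
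\end{definition}

Up to local relabeling, a tensor product of flagged states is again a flagged state. Its flag is the list of the individual flags, and the vectors add.

\begin{lemma}\label{lem:flag}
Let $\sigma=[P,u]$ and $\rho=[P',v]$ have flag sets $\cA$ and $\cB$.
\begin{enumerate}
\item[(i)] If $T$ is an injection from a subset $\cA'\subseteq\cA$ to $\cB$ with $v(Ta)\leq u(a)$, then $\sqrt{\Fl(\rho\|\sigma)}\geq\sum_{a\in\cA'}\sqrt{P(a)P'(Ta)}$.
\item[(ii)] Call $b$ admissible for $a$ if $\phi(v(b))\leq\phi(u(a))$. If $|u(a)|\leq q^{1/(2r+1)}$ for all $a$, then
\begin{align}\label{eq:flag}
\sqrt{\Fl(\rho\|\sigma)}\leq\sum_{a\in\cA}\ \max_{b\text{ admissible for }a}\sqrt{P(a)P'(b)}+2|\cA||\cB|\,q^{-1/(8r+12)}\,,
\end{align}
where an empty maximum is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), on a flag $a\in\cA'$ both parties write the flag $Ta$ and discard the superfluous factors of $G^{u(a)}$. On the other flags they act arbitrarily.

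For (ii), fix local channels. Let $\omega_a$ be the output given the source flag $a$, and let $\rho_b$ be the target given the flag $b$. By subadditivity the root fidelity is at most
\begin{align}\label{eq:split}
\sum_{a,b}\sqrt{P(a)P'(b)}\sqrt{F(\rho_b,\omega_a)}\,.
\end{align}
Suppose that $b$ is not admissible for $a$. Let each party replace every output whose flag differs from $b$ by a fixed symbol with flag $b$. This leaves $\rho_b$ unchanged, so $F(\rho_b,\omega_a)\leq\Fl(G^{v(b)}\|G^{u(a)})\leq2q^{-1/(4r+6)}$ by Lemma~\ref{lem:mono}(ii).

For the other terms, let $\alpha_a$ and $\beta_a$ be the distributions of the two output flags under $\omega_a$. The fidelity $F(\rho_b,\omega_a)$ is at most the probability that both flags equal $b$. Lemma~\ref{lem:mono}(i), applied to the channels that output only the flags, gives $\sqrt{F(\rho_b,\omega_a)}\leq\sqrt{\alpha_a(b)\beta_a(b)}+q^{-1/4}$. Inserting both bounds into~\eqref{eq:split} and using $\sum_b\sqrt{\alpha_a(b)\beta_a(b)}\leq1$ proves~\eqref{eq:flag}.
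\end{proof}

\section{Every Supermultiplicative Function Occurs}\label{sec:univ}

With a single recovery map, the values of the generalized FoR on the individual factors determine its value on every tensor product. With two maps, and without a bound on the dimension, we have the following characterization.

\begin{theorem}\label{thm:univ}
Let $\ell,N\geq1$, let $\cN:=\{n\in\N^\ell:1\leq|n|\leq N\}$, and let $f:\cN\to[0,1]$. The following are equivalent.
\begin{enumerate}
\item[(a)] We have $f(n+n')\geq f(n)f(n')$ whenever $n,n',n+n'\in\cN$.
\item[(b)] For every $\eps>0$ there are bipartite states $\rho_1,\sigma_1,\dots,\rho_\ell,\sigma_\ell$ such that
\begin{align}\label{eq:univ}
\bigg|\Fl\bigg(\bigotimes_{i=1}^\ell\rho_i^{\otimes n_i}\bigg\|\bigotimes_{i=1}^\ell\sigma_i^{\otimes n_i}\bigg)-f(n)\bigg|\leq\eps\quad\text{for all }n\in\cN\,.
\end{align}
\end{enumerate}
The states in (b) can be chosen classical.
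\end{theorem}

For instance, the fidelity for $n\leq N$ copies of one pair can be close to one for even $n$ and close to zero for odd $n$. The proof uses counters that can be lowered almost unnoticed, an idea taken from the embezzling states of Leung, Toner and Watrous~\cite{ltw}. There is one counter for each $t\in\cN$. Lowering it converts a batch of $t$ copies and costs a factor $f(t)$ in fidelity, and the monotones rule out all other conversions.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
By~\eqref{eq:super}, (b) implies (a). For the converse, let $S(c):=\sum_{t\in\cN}c_t\,t\in\N^\ell$ for $c\in\N^{\cN}$. For a function $\tilde f:\cN\to[0,1]$ we define
\begin{align}\label{eq:fstar}
f^*(n):=\max\Big\{\prod_{t\in\cN}\tilde f(t)^{c_t}:c\in\N^{\cN},\ S(c)=n\Big\}\,.
\end{align}
All feasible $c$ satisfy $|c|\leq N$, so $f^*$ depends continuously on $\tilde f$. For $\tilde f=f$ we have $f^*=f$ by (a). We can thus fix an $\tilde f$ with rational values in $(0,1]$ such that $|f^*(n)-f(n)|\leq\eps/2$ for all $n$.

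Let $L>N$. A flag is a pair $(y,\xi)$, where $y$ is uniform on $\{1,\dots,L\}^{\cN}$ and, given $y$, the number $\xi$ is uniform on $\{1,\dots,m(y)\}$. Here,
\begin{align}
m(y):=m_0\prod_{t\in\cN}\tilde f(t)^{y_t}\,,
\end{align}
and $m_0>0$ is chosen such that all $m(y)$ are integers. Call this distribution $P$. Let $H$ be an integer exceeding all entries of all $S(y)$, let $r:=|\cN|+2\ell$, and define vectors in $\N^r$ by
\begin{align}
z(y):=\big(y,\ S(y),\ H\one-S(y)\big)\quad\text{and}\quad z^{(i)}(y):=\big(y,\ S(y)+e_i,\ H\one-S(y)-e_i\big)\,.
\end{align}
Let the integer $B$ bound the entries of every sum of at most $N$ such vectors. Set $W:=Br^2+1$ and $\Omega:=\mathrm{diag}(W,W^2,\dots,W^r)$. Our states are
\begin{align}
\sigma_i:=[P,\Omega z]\quad\text{and}\quad\rho_i:=[P,\Omega z^{(i)}]\,.
\end{align}

For $z,z'\in\{0,\dots,B\}^r$, the inequality $\phi(\Omega z')\leq\phi(\Omega z)$ implies $z'\leq z$. Indeed, if $z'_j>z_j$ then
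\begin{align}
\phi_j(\Omega z')-\phi_j(\Omega z)\geq W^j-B\sum_{k<j}\big(2(j-k)+1\big)W^k\geq W^j-Br^2W^{j-1}>0\,.
\end{align}

Now fix $n\in\cN$. Both tensor products in~\eqref{eq:univ} have the flag distribution $P_n:=P^{\otimes|n|}$. Consider a source flag $a$ and a target flag $b$, and let $Y$ and $Y'$ be the sums of the vectors $y$ that they contain. If $b$ is admissible for $a$, then by the previous paragraph
\begin{align}
Y'\leq Y\,,\quad S(Y')+n\leq S(Y)\quad\text{and}\quad-S(Y')-n\leq-S(Y)\,.
\end{align}
So $c:=Y-Y'$ is feasible in~\eqref{eq:fstar}, and $P_n(b)=P_n(a)\prod_t\tilde f(t)^{c_t}\leq P_n(a)f^*(n)$. By Lemma~\ref{lem:flag}(ii) the fidelity in~\eqref{eq:univ} is at most $f^*(n)+o(1)$ as $q\to\infty$, with all other parameters fixed.

For the lower bound, let $c$ attain the maximum in~\eqref{eq:fstar}. Let $\cA'$ consist of the flags $a$ whose first pair $(y,\xi)$ satisfies $y_t>N$ for all $t$. The map $T$ replaces this pair by $(y-c,\xi)$, which is a valid pair because $m(y-c)\geq m(y)$. It satisfies the conditions of Lemma~\ref{lem:flag}(i), and $P_n(Ta)=P_n(a)f^*(n)$. Hence the fidelity is at least $(1-N/L)^{2|\cN|}f^*(n)$. Choosing first $L$ and then $q$ large enough proves (b).
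\end{proof}

\section{Superactivation of Local Recovery}\label{sec:act}

In Theorem~\ref{thm:univ} the sources need not be marginals of the targets. If they are, the parties can discard what they have recovered and use a copy again, which leads to a further constraint:
\begin{align}\label{eq:reuse}
\Fl(\rho^{\otimes n})\geq1-\eps\quad\implies\quad\Fl(\rho^{\otimes j})\geq1-\lceil j/n\rceil^2\eps\quad\text{for all }j\geq n\,.
\end{align}
To see this, cover the $j$ copies by $\lceil j/n\rceil$ blocks of size $n$. Recover the blocks in turn, each time first discarding any systems $A_i$ that are already present in the block. By the triangle inequality, each step adds at most $\sqrt\eps$ to the purified distance $\sqrt{1-F}$ from the ideal state.

Thus, if the fidelities $\Fl(\rho^{\otimes j})$ of a family of states approach a pattern of zeros and ones, then no zero can follow a one. We show that the jump from zero to one can happen anywhere.

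\begin{theorem}\label{thm:act}
For every $n\geq2$ there is a constant $\kappa_n$ with the following property. For all $0<\delta\leq\eps\leq\frac12$ there is a classical state $\rho_{A_1C_1A_2C_2}$ with
\begin{align}
\Fl(\rho^{\otimes j})\leq\delta\quad\text{for }1\leq j<n\quad\text{and}\quad\Fl(\rho^{\otimes n})\geq1-\eps\,,
\end{align}
whose local dimension $d=d_{A_1C_1}=d_{A_2C_2}$ satisfies $\log d\leq\kappa_n\,\eps^{-1/2}\log(1/\delta)$.
\end{theorem}

The lost systems will hold one copy of $G_r$, and the remaining systems will hold a reserve of copies of $G_r$ whose size depends on the flag. To draw on this reserve the parties have to change their flags. The monotones force them to conserve the first $n-1$ power sums of the flags, so that fewer than $n$ flags can only be permuted. Using power sums in this way is a standard construction of sets with distinct sums, in the tradition of Bose and Chowla~\cite{bc}.

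\begin{proof}[Proof of Theorem~\ref{thm:act}]
All implicit constants depend only on $n$. Let $L>n$ be a prime, and set
\begin{align}
Q:=L^{n+4}\,,\quad h:=(n+4)(n-1)\,,\quad r:=h+2\,.
\end{align}
Fix a basis of $\mathbb F_Q$ over $\mathbb F_L$. For $t\in\mathbb F_Q$, let $x(t)\in\{0,\dots,L-1\}^h$ be the integer vector that lists the coordinates of $t,t^2,\dots,t^{n-1}$. For $j<n$ we have
\begin{align}\label{eq:newton}
\sum_{i=1}^jx(t_i)=\sum_{i=1}^jx(t'_i)\quad\implies\quad(t'_1,\dots,t'_j)\text{ is a permutation of }(t_1,\dots,t_j)\,.
\end{align}
Indeed, the first $j$ power sums of the two lists agree in $\mathbb F_Q$. Since the characteristic exceeds $j$, Newton's identities give $\prod_i(X-t_i)=\prod_i(X-t'_i)$.

For $1\leq y\leq L$ let $w_y:=\frac2{L+1}\sin^2\frac{\pi y}{L+1}$. The vector $\sqrt w$ is the familiar top eigenvector of the path with $L$ vertices, so that
\begin{align}\label{eq:sine}
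\sum_{y=1}^Lw_y=1\,,\quad w_y\leq\frac2L\,,\quad\sum_{y=2}^L\sqrt{w_yw_{y-1}}=\cos\frac\pi{L+1}\,.
\end{align}
For a function $g:\mathbb F_Q\to\{1,\dots,L\}$, to be chosen below, define
\begin{align}
P(t):=\frac{w_{g(t)}}Z\,,\quad Z:=\sum_{t}w_{g(t)}\,,\quad z(t):=\big(x(t),\,-|x(t)|,\,g(t)\big)\in\mathbb Z^r\,,\quad u(t):=\phi^{-1}(z(t))+H\one\,.
\end{align}
The integer $H=O(L)$ is taken large enough that all $u(t)$ lie in $\N^r$, and then $|u(t)|=O(L)$. Our state is
\begin{align}
\rho_{A_1C_1A_2C_2}:=(G_r)_{A_1A_2}\otimes[P,u]_{C_1C_2}\,.
\end{align}
So the source is $[P,u]$, and the target is $[P,u+e_r]$.

We first consider $j<n$ copies. A target flag $(t'_1,\dots,t'_j)$ is admissible for a source flag $(t_1,\dots,t_j)$ if and only if
\begin{align}\label{eq:adm}
\sum_iz(t'_i)-\sum_iz(t_i)+je_r\leq0\,.
\end{align}
The first $h+1$ entries of the left-hand side add up to zero, so~\eqref{eq:adm} forces all of them to vanish. By~\eqref{eq:newton} the two flags are then permutations of each other, and the last entry equals $j>0$. Hence there are no admissible pairs. Provided that $q^{1/(2r+1)}\geq n\max_t|u(t)|$, Lemma~\ref{lem:flag}(ii) gives
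\begin{align}\label{eq:few}
\sqrt{\Fl(\rho^{\otimes j})}\leq2Q^{2n}q^{-1/(8r+12)}\,.
\end{align}
This holds for every $g$.

Next we choose $g$. For $\zeta\in\N^h$ let $\mathcal T_\zeta$ be the set of lists $(t_1,\dots,t_n)$ with distinct entries and $\sum_ix(t_i)=\zeta$. At most $(nL)^h=n^hQ^{n-1}$ of these sets are non-empty, and
\begin{align}\label{eq:count}
(1-n^2/Q)\,Q^n\leq\sum_\zeta|\mathcal T_\zeta|\leq Q^n\,.
\end{align}
If two lists in $\mathcal T_\zeta$ share an entry, then removing it and applying~\eqref{eq:newton} shows that they are permutations of each other. For $\mathbf y\in\{1,\dots,L\}^n$ let $m_{\zeta,\mathbf y}$ count the lists in $\mathcal T_\zeta$ with $g(t_i)=y_i$ for all $i$.

Let the values of $g$ be independent and uniformly random. Then $m_{\zeta,\mathbf y}$ is a sum of $|\mathcal T_\zeta|$ indicators with mean $L^{-n}$, each of which is independent of all but at most $n!$ of them. Its variance is therefore at most $n!\,|\mathcal T_\zeta|L^{-n}$. By the Cauchy-Schwarz inequality, the quantity
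\begin{align}
\eta_1:=Q^{-n}\sum_{\zeta,\mathbf y}\big|m_{\zeta,\mathbf y}-|\mathcal T_\zeta|L^{-n}\big|\quad\text{satisfies}\quad\mathbb E\,\eta_1\leq Q^{-n}\sum_\zeta\sqrt{n!\,|\mathcal T_\zeta|L^n}\leq\sqrt{\frac{n!\,n^hL^n}Q}=O(L^{-2})\,.
\end{align}
Moreover, $LZ/Q$ is an average of $Q$ independent variables in $[0,2]$ with mean one, so $\eta_2:=|LZ/Q-1|$ has expectation at most $2/\sqrt Q$. We fix a function $g$ with $\eta_1+\eta_2=O(L^{-2})$.

Now we recover $n$ copies. For every $\zeta$ and every $\mathbf y\in\{2,\dots,L\}^n$, match as many of the lists counted by $m_{\zeta,\mathbf y}$ as possible with distinct lists counted by $m_{\zeta,\mathbf y-\one}$. This defines an injection $T$ on a set of source flags. It lowers $\sum_iz(t_i)$ by exactly $ne_r$, and hence it lowers $\sum_iu(t_i)$ by exactly $ne_r$. These are the $n$ copies of $G_r$ that the target requires in addition. Lemma~\ref{lem:flag}(i), together with~\eqref{eq:sine} and~\eqref{eq:count}, gives
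\begin{align}
\sqrt{\Fl(\rho^{\otimes n})}&\geq Z^{-n}\sum_\zeta\sum_{\mathbf y\in\{2,\dots,L\}^n}\min\{m_{\zeta,\mathbf y},m_{\zeta,\mathbf y-\one}\}\prod_{i=1}^n\sqrt{w_{y_i}w_{y_i-1}}\\
&\geq\Big(\frac Q{LZ}\Big)^n\bigg(\Big(1-\frac{n^2}Q\Big)\cos^n\frac\pi{L+1}-2^{n+1}\eta_1\bigg)\geq1-O(L^{-2})\,.
\end{align}

By Bertrand's postulate there is thus a prime $L=O(\eps^{-1/2})$ for which $\Fl(\rho^{\otimes n})\geq1-\eps$. Finally, let $q$ be the least power of two for which~\eqref{eq:few} applies and its right-hand side is at most $\sqrt\delta$. Since $\delta\leq\eps\leq\frac12$, we have $\log q=O(\log L+\log(1/\delta))=O(\log(1/\delta))$, and so
\begin{align}
\log d\leq\log Q+(r+1)\big(1+\max_t|u(t)|\big)\log q=O\big(\eps^{-1/2}\log(1/\delta)\big)\,.
\end{align}
\end{proof}

\section{Weak Multiplicativity in Bounded Dimension}\label{sec:weak}

We now return to general quantum states and ask how much collective recovery can gain in a given dimension. Our starting point is the two-party version of the Fawzi-Renner bound.

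\begin{lemma}\cite{wilde15}\label{lem:wilde}
For every state $\rho_{A_1C_1A_2C_2}$, the loss of mutual information satisfies
\begin{align}
\Delta:=I(A_1C_1\!:\!A_2C_2)_\rho-I(C_1\!:\!C_2)_\rho\geq-\log\Fl(\rho)\,.
\end{align}
\end{lemma}

This is Wilde's recoverability theorem for the channel $\tr_{A_1A_2}$ and the reference state $\rho_{A_1C_1}\otimes\rho_{A_2C_2}$, for which the rotated Petz maps are products of local maps. We combine it with a typical subspace test against product states. Tests of this kind are studied in detail in~\cite{ht}, but we only need an elementary version with explicit dependence on the dimension.

\begin{theorem}\label{thm:weak}
Let $d\geq2$ and let $\rho_{A_1C_1A_2C_2}$ be a quantum state with $d_{A_1C_1},d_{A_2C_2}\leq d$ and $\Fl(\rho)\leq e^{-s}$, where $s>0$. Then, for all $n\geq1$,
\begin{align}\label{eq:weak}
\Fl(\rho^{\otimes n})\leq\exp\left(-\frac{n\,s^2}{2592\log^2d}\right)\,.
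\end{align}
\end{theorem}

\begin{proof}
Set $\Lambda:=2\log d>1$, $\eta:=\Delta/9$ and $\gamma:=\exp(-n\eta^2/(8\Lambda^2))$. Since $\Delta\leq\Lambda$, we have $e^{-n\eta}\leq\gamma$.

Consider any state of dimension at most $d^2$ and entropy $H$. Draw an eigenvalue $\lambda$ with probability $\lambda$, and let $X:=-\Lambda^{-1}\log\lambda\geq0$. Then $\mathbb Ee^X=\sum\lambda^{1-1/\Lambda}\leq(d^2)^{1/\Lambda}=e$. For $|t|\leq1$ we have $e^{tX}\leq1+tX+t^2(e^X-1)$, and therefore $\mathbb Ee^{tX}\leq\exp(tH/\Lambda+2t^2)$. We apply Chernoff's bound with $t=\pm\eta/(4\Lambda)$ to $n$ copies of the state. It shows that the eigenvalues above $e^{-n(H-\eta)}$ have total weight at most $\gamma$, and that the same holds for the eigenvalues below $e^{-n(H+\eta)}$.

Write $\bar\rho:=\rho^{\otimes n}$ and $\bar\sigma:=\rho_{C_1C_2}^{\otimes n}$, with local marginals $\bar\rho_i$ and $\bar\sigma_i$. Fix a recovery map $\Gamma=\Gamma_1\otimes\Gamma_2$ and let $\pi_i:=\Gamma_i(\bar\sigma_i)$. On the source we use the spectral projectors
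\begin{align}
R_i:=\big\{\bar\sigma_i\geq e^{-n(H(C_i)+\eta)}\big\}\quad\text{and}\quad R_{12}:=\big\{\bar\sigma\leq e^{-n(H(C_1C_2)-\eta)}\big\}\,.
\end{align}
For $R:=R_1R_2R_{12}$ we have $1-R=(1-R_1)+R_1(1-R_2)+R_1R_2(1-R_{12})$. Hence,
\begin{align}\label{eq:source}
\big\|(1-R)\sqrt{\bar\sigma}\big\|_2\leq3\sqrt\gamma\,,\quad\text{and by construction}\quad R\bar\sigma R^\dagger\leq e^{n(I(C_1:C_2)+3\eta)}\,\bar\sigma_1\otimes\bar\sigma_2\,.
\end{align}
On the target we use
\begin{align}
P_i:=\big\{\pi_i\leq e^{-n(H(A_iC_i)-2\eta)}\big\}\,,\quad P_{12}:=\big\{\bar\rho\geq e^{-n(H(A_1C_1A_2C_2)+\eta)}\big\}\,,
\end{align}
and the test $T:=\Pi P_{12}\Pi$ with $\Pi:=P_1\otimes P_2$. Bounding the rank of $P_{12}$ gives
\begin{align}\label{eq:test}
\tr[T(\pi_1\otimes\pi_2)]\leq e^{-n(I(A_1C_1:A_2C_2)-5\eta)}\,.
\end{align}

The projector $1-P_i$ has rank at most $e^{n(H(A_iC_i)-2\eta)}$. Splitting the spectrum of $\bar\rho_i$ at $e^{-n(H(A_iC_i)-\eta)}$, we find $\tr[\bar\rho_i(1-P_i)]\leq e^{-n\eta}+\gamma\leq2\gamma$. Thus $\tr[\bar\rho(1-\Pi)]\leq4\gamma$, and
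\begin{align}
\tr[\bar\rho(1-T)]=\tr[\bar\rho(1-\Pi)]+\big\|(1-P_{12})\Pi\sqrt{\bar\rho}\big\|_2^2\leq4\gamma+(\sqrt\gamma+2\sqrt\gamma)^2=13\gamma\,.
\end{align}
For the recovered state, \eqref{eq:source} and~\eqref{eq:test} together with $0\leq\Gamma^\dagger(T)\leq1$ imply
\begin{align}
\sqrt{\tr[T\,\Gamma(\bar\sigma)]}=\Big\|\sqrt{\Gamma^\dagger(T)}\sqrt{\bar\sigma}\Big\|_2\leq\sqrt{\tr[T\,\Gamma(R\bar\sigma R^\dagger)]}+3\sqrt\gamma\leq e^{-n(\Delta-8\eta)/2}+3\sqrt\gamma\leq4\sqrt\gamma\,.
\end{align}
Measuring $\{T,1-T\}$ now shows that $\sqrt{F(\bar\rho,\Gamma(\bar\sigma))}\leq4\sqrt\gamma+\sqrt{13\gamma}\leq8\sqrt\gamma$. Since $\Delta\geq s$ by Lemma~\ref{lem:wilde}, this proves~\eqref{eq:weak} up to a factor $64$. We remove the factor by applying the bound to $nk$ copies, using $\Fl(\rho^{\otimes n})\leq\Fl(\rho^{\otimes nk})^{1/k}$, and letting $k\to\infty$.
\end{proof}

In particular, every quantum state with $\Fl(\rho)\leq\delta<1$ and $\Fl(\rho^{\otimes n})\geq1-\eps\geq\frac12$ has
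\begin{align}\label{eq:dimlower}
\log d\geq\frac1{72}\sqrt{\frac n\eps}\,\log\frac1\delta\,.
\end{align}
For fixed $n$, this matches Theorem~\ref{thm:act} up to a constant factor.

It remains to show that the exponent in~\eqref{eq:weak} is also optimal when $s$ is small. For $s\to0$ in a fixed dimension, the quadratic dependence on $s$ is analogous to Raz's counterexample to strong parallel repetition~\cite{raz}.

\begin{prop}\label{prop:tight}
Let $s>0$ and $\log d\geq20(s+5)$. Then there is a quantum state $\rho_{A_1C_1A_2C_2}$ with local dimensions at most $d$ such that
\begin{align}
\Fl(\rho)\leq e^{-s}\quad\text{and}\quad\lim_{n\to\infty}-\frac1n\log\Fl(\rho^{\otimes n})\leq10^5\,\frac{s^2}{\log^2d}\,.
\end{align}
\end{prop}

\begin{proof}
The limit exists by~\eqref{eq:super} and Fekete's lemma. Fix an integer $K\geq6$. For integers $0\leq a\leq t$, let $\Psi_{a,t}$ consist of a maximally entangled state of rank $K^a$ and a shared uniformly random string in $\{1,\dots,K\}^{t-a}$. We claim that
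\begin{align}\label{eq:psi}
\Fl(\Psi_{a',t'}\|\Psi_{a,t})\leq\min\big\{K^{a-a'},K^{t-t'}\big\}\,.
\end{align}
For the first bound, the output has Schmidt number at most $K^a$, and so its overlap with a maximally entangled state of rank $K^{a'}$ is at most $K^{a-a'}$~\cite{th}. For the second, we may replace the source by a maximally entangled state of rank $K^t$ and measure the target to obtain a shared string of length $t'$. Local measurements $\{M_x\}$ and $\{M'_x\}$ both give $x$ with probability $K^{-t}\tr[M_x^TM'_x]\leq K^{-t}\tr M_x\tr M'_x$. By the Cauchy-Schwarz inequality the root fidelity is at most $K^{-(t+t')/2}\sum_x\sqrt{\tr M_x\tr M'_x}\leq K^{(t-t')/2}$.

Let $L\geq13$ be an integer and $0<\mu\leq1$, and set $t_0=t_1=L+5$ and $t_2=5$. Both parties receive a classical flag $(i,b)$, where $i\in\{0,1,2\}$ is uniform and $b\in\{0,1\}$ independently equals one with probability $\mu$. The systems $C_1C_2$ hold the flags and the state $\Psi_{i+3b,t_i}$. The $K$-dimensional systems $A_1$ and $A_2$ hold a shared uniformly random symbol if $b=1$, and a fixed symbol if $b=0$. Given the flag, the target is thus $\Psi_{i+3b,t_i+b}$. The local dimensions are at most $6K^{L+6}\leq K^{L+7}$.

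For a single copy, split the target as $\rho=\rho^0+\rho^1$ according to its flag $b$, and the output as $\omega=\omega^0+\omega^1$ according to the flag $b$ of the source. Let $m$ be the total weight of $\omega$ on the three blocks in which both parties have the flag $(j,1)$, for $j=0,1,2$. Then we have
\begin{align}
\sqrt{F(\rho^0,\omega)}\leq\sqrt{(1-\mu)(1-m)}\,,\quad\sqrt{F(\rho^1,\omega^0)}\leq\sqrt{\mu m/K}\,,\quad\sqrt{F(\rho^1,\omega^1)}\leq3\mu/\sqrt K\,.
\end{align}
The first inequality holds because $\rho^0$ is supported outside these blocks. For the second, let $m_j$ be the weight of $\omega^0$ on the block $(j,1)$. The compression of $\omega^0$ to this block has Schmidt number at most $K^2$, whereas the target contains a maximally entangled state of rank $K^3$. So the block contributes at most $\sqrt{\mu m_j/(3K)}$, and $\sum_jm_j\leq m$. For the third, we apply~\eqref{eq:psi} to the nine pairs of a source flag $(i,1)$ and a target flag $(j,1)$. If $j>i$ then $a'>a$, and if $j\leq i$ then $t'=t_j+1>t_i$. So each pair contributes at most $\mu/(3\sqrt K)$. By subadditivity and the Cauchy-Schwarz inequality,
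\begin{align}\label{eq:single}
\sqrt{\Fl(\rho)}\leq\sqrt{1-\mu+\mu/K}+3\mu/\sqrt K\,.
\end{align}

Now let $n$ be a large multiple of three and let $k:=\lceil2\mu n/L\rceil\leq n/6$. Let $\mathcal U$ be the set of strings in $\{0,1,2\}^n$ with composition $(\frac n3+k,\frac n3-2k,\frac n3+k)$. There are at least as many strings with composition $(\frac n3,\frac n3,\frac n3)$, and we match $|\mathcal U|$ of those with the elements of $\mathcal U$. If the string of flags $i$ is one of the matched strings, the parties replace it by its partner in $\mathcal U$ and keep the flags $b$. This preserves the sum of the flags $i$, and hence the number of maximally entangled pairs. It frees $kL\geq2\mu n$ shared symbols. By Markov's inequality, with probability at least $\frac12$ these suffice to fill the lost systems of all copies with $b=1$. Matched flags have equal probability, so
\begin{align}
\sqrt{\Fl(\rho^{\otimes n})}\geq\tfrac12|\mathcal U|\,3^{-n}\geq\tfrac12(n+1)^{-3}e^{-18k^2/n}\,.
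\end{align}
In the last step we used the standard bound on the size of a type class~\cite[Chapter 11]{ct}, and bounded the relative entropy to the uniform distribution by the $\chi^2$-divergence, which is $18(k/n)^2$. The limit in the statement is therefore at most $144\mu^2/L^2$.

For $s\leq\frac25$ we take $K=144$ and $\mu=5s/2$, so that the right-hand side of~\eqref{eq:single} is at most $1-\mu/5$. For $s>\frac25$ we take $K=\lceil16e^s\rceil$ and $\mu=1$, so that it equals $4/\sqrt K$. In both cases $\Fl(\rho)\leq e^{-s}$, $\log K\leq s+5$ and $\mu\log K\leq13s$. Finally, let $L:=\lfloor\log d/\log K\rfloor-7$. By our assumption on $d$, this is at least $13$ and at least $\log d/(2\log K)$. Hence $144\mu^2/L^2\leq576\cdot169\,s^2/\log^2d\leq10^5s^2/\log^2d$.
\end{proof}

\section{Conclusion}

We have shown that the multiplicativity theorem of~\cite{bt} depends in an essential way on there being only one recovery map. With two local maps, the generalized FoR approximates every supermultiplicative function of boundedly many copies (Theorem~\ref{thm:univ}), and the FoR of a state from its own marginal can jump from nearly zero to nearly one at any prescribed number of copies (Theorem~\ref{thm:act}). Both effects are classical, and they persist for more parties because we can add trivial ones. What survives for two parties is an exponential decay whose worst-case rate is of order $s^2/\log^2d$, for $\log d\geq20(s+5)$ (Theorem~\ref{thm:weak} and Proposition~\ref{prop:tight}). In particular, although the two-party Fawzi-Renner bound is true, it cannot be deduced from its many-copy version by a dimension-independent comparison of the two fidelities, as was done for one map in~\cite{bt}.

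Several questions remain open. We have not tried to optimize the constants, and the dependence of $\kappa_n$ on $n$ is much worse than the factor $\sqrt n$ in~\eqref{eq:dimlower}. For sources that are marginals of the target, we have determined the possible patterns of zeros and ones but not all possible sequences of intermediate values. Finally, our constructions use the correlations in one copy as a resource for another. If the parties share unlimited entanglement, then superactivation is impossible because they can simulate the other copies. That setting is non-trivial once a passive reference system is included~\cite{cjpp}, and it would be interesting to find the analogue of Theorem~\ref{thm:univ} there.

\end{document}
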